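# The Counting Capacity of ReLU RNNs: O(log k) Cells Accept the Shuffle of k semi-Dyck-1 Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A single Rectified Linear Unit (ReLU) cell can count exactly, in the sense that it accepts the semi-Dyck-1 language. The usual way to keep $k$ counters is to use at least $k$ cells. In this paper, we show that this is exponentially wasteful when each token changes one counter and the task is to decide whether all counters are zero. We construct a single-layer ReLU RNN with $O(\log k)$ cells that accepts the shuffle of $k$ semi-Dyck-1 languages, with one timestep per token and no bound on string length or counter values. The network uses exact arithmetic and rational weights of $k^{O(1)}$ bits. We then prove that $\Omega(\sqrt{\log k/\log\log k})$ cells are necessary for single-layer ReLU RNNs with a linear threshold output, even with arbitrary real weights and unbounded precision. For the shuffle of $k$ Dyck-1 languages, we obtain the same upper bound and the lower bound $\Omega((\log k/\log\log k)^{1/4})$. For both tasks, the number of counters that $d$ cells can handle is therefore $2^{d^{\Theta(1)}}$.

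## 1 Introduction

Counting is one of the few unbounded computations that can be located inside a trained Recurrent Neural Network (RNN). A hidden cell rises on opening brackets and falls on closing ones. El-Naggar et al. [2023] make this picture exact for one ReLU cell. They prove that the cell accepts the semi-Dyck-1 language if and only if it satisfies three Counter Indicator Conditions (CICs): the recurrent weight is 1, the two brackets contribute opposite amounts, and the opening bracket contributes a positive amount.

With $k$ independent bracket types, $k$ such cells suffice. Since the counters are independent and unbounded, one might expect that no smaller network will do. Packing all counters into one real number does not by itself help. A counter must be tested for zero whenever it is decremented, and the network has only one timestep before the next token arrives. It is also unclear that the number of cells must grow with $k$ at all, because cells of unbounded precision have no memory limit.

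In this paper, we determine the necessary number of cells up to a polynomial. The network has one recurrent layer, a linear threshold output and exact arithmetic, and each token changes one counter. Our contributions are:

- A network with $O(\log k)$ cells for the shuffle of $k$ semi-Dyck-1 languages, and one for the shuffle of $k$ Dyck-1 languages. The weights have $k^{O(1)}$ bits, and for fixed $k$ the precision is logarithmic in the string length.
- A proof that $d$ cells with real weights can accept the first language only if $k\le(3d)^{24d^2}$.
- A corresponding bound $k\le(3d)^{O(d^4)}$ for the second language.

## 2 Related Work

Real-time counter machines go back to Fischer et al. [1968]. Weiss et al. [2018] relate them to LSTMs and ReLU RNNs, and Merrill et al. [2026] simulate them with ReLU recurrences at logarithmic precision. These constructions give each counter its own hidden coordinates. Suzgun et al. [2019] introduce shuffles of Dyck-1 as a benchmark, and find six cells acting as separate counters in an LSTM trained on six bracket types. Hewitt et al. [2020] achieve a logarithmic dependence on the number of types for well-nested brackets of bounded depth. Their languages are regular, and their lower bound relies on finite precision. For the shuffle languages, we know of no earlier ReLU RNN with $o(k)$ cells, and of no lower bound that grows with $k$ at unbounded precision.

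Our construction uses the stack encoding of Siegelmann and Sontag [1995], the Columnsort algorithm of Leighton [1985], and the oblivious counter of Vitányi [1985]. Vitányi keeps $k$ counters on one tape in real time, but the tape alphabet and finite control grow with $k$, so a direct simulation gives no saving. We also borrow the ideas of sorting inside very long numbers [Kirkpatrick and Reisch, 1984], routing in three phases [Beneš, 1965], and batching updates [Arge, 2003]. Letting a computation lag while its answers are predictably negative is a technique of Galil [1981].

Moore [1998] and Koiran and Sontag [1998] limit recurrent systems of unbounded precision by counting sign patterns. Our counting lemma combines the layerwise count of Bartlett et al. [1998] with a compression argument in the style of Littlestone and Warmuth [1986]. The additional difficulty here is that an accepted string must close every pending bracket. The more a prefix makes the network store, the more time the network has to retrieve it. We overcome this with the excess closing brackets that distinguish semi-Dyck-1 from Dyck-1.

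## 3 Formalising Counting Capacity in ReLU RNNs

### 3.1 Counter Machines and Shuffle Languages

Let $\Sigma_k=\{\langle_i,\ \rangle_i : 1\le i\le k\}$, where $i$ is the *type* of the token. Define $u_i(\langle_i)=1$, $u_i(\rangle_i)=-1$, and $u_i=0$ on all other tokens. For a string $x_1\cdots x_n$, write $u_i[p,t]=u_i(x_p)+\dots+u_i(x_t)$.

**Definition 1** (Shuffle languages)**.** *The counters of a string $x_1\cdots x_n$ are given by $c_i(0)=0$ and $c_i(t)=\max(0,c_i(t-1)+u_i(x_t))$. The language $\mathcal S_k$ consists of the strings with $c_i(n)=0$ for all $i$. The language $\mathcal D_k$ consists of the strings in which the brackets of each type form a Dyck-1 string.*

Thus $\mathcal S_1$ is the semi-Dyck-1 language, and $\mathcal S_k$ is the shuffle of $k$ copies of it. Induction on $t$ gives, for $t_0<t$,

$$c_i(t)=\max\Big(0,\ \ c_i(t_0)+u_i[t_0+1,t],\ \ \max_{t_0<p\le t}u_i[p,t]\Big).\tag{1}$$

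In particular, a string is in $\mathcal S_k$ exactly when all suffix sums $u_i[p,n]$ are non-positive. It is in $\mathcal D_k$ exactly when, in addition, it has no more closing than opening brackets in total.

### 3.2 ReLU RNNs with Several Cells

**Definition 2** (ReLU RNN)**.** *A ReLU RNN with $d$ cells consists of a matrix $U\in\mathbb R^{d\times d}$, a map $w:\Sigma_k\to\mathbb R^d$ and an affine function $f:\mathbb R^d\to\mathbb R$. Its states are $h_0=0$ and*

$$h_t=\max(0,\ Uh_{t-1}+w(x_t)).$$

*We write $h(x)$ for the state after reading $x$. The string $x$ is accepted if $f(h(x))\le0$.*

Input weights and biases are absorbed into $w$. For $d=1$ and $f(h)=h$, this is the model of El-Naggar et al. [2023]. Our main result is the following.

**Theorem 3.** *Let $k\ge2$.*

1. *Each of $\mathcal S_k$ and $\mathcal D_k$ is accepted by a ReLU RNN with $O(\log k)$ cells. Its weights are dyadic rationals of $k^{O(1)}$ bits, and its activations on strings of length $n$ have $k^{O(1)}+O(k\log n)$ bits.*
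2. *If a ReLU RNN with $d$ cells accepts $\mathcal S_k$, then $k\le(3d)^{24d^2}$.*
3. *If a ReLU RNN with $d$ cells accepts $\mathcal D_k$, then $k\le(3d)^{(100d)^4+1}$.*

We prove the first assertion in Section 4 and the other two in Section 5.

## 4 Counting with Logarithmically Many Cells

The network collects tokens in batches and updates the counters by sorting each batch by type. It falls far behind the input only when many counters are non-zero, in which case it can safely reject. A separate part of the network accounts for the most recent tokens.

We assume that $k$ is large, since $k+3$ cells suffice for any fixed $k$.

### 4.1 ReLU RNNs as Parallel Machines

Write $y^+=\max(0,y)$, and call a fixed affine function of the hidden state a *signal*. Let $y_j$ be bounded signals, $b_j$ signals with values in $\{0,1\}$, $g_j$ functions on tokens, and $\lambda_j$ constants. Then

$$z(t)=\sum_j\lambda_j\,b_j(t-1)\,\big(y_j(t-1)+g_j(x_t)\big)^+\tag{2}$$

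can be made a signal at the cost of one cell per term. Indeed, $b\,y^+=(y-K(1-b))^+$ for any bound $K\ge|y|$.

A cycle of cells passing on a single 1 serves as a clock. It supplies any bits $b_j$ whose period divides its length. As $y=y^+-(-y)^+$, rule (2) provides delay lines, as well as registers that are overwritten by other signals at scheduled times. A register costs $O(1)$ cells for each of its sources.

We may also prescribe any non-negative initial state $h^*$. To do so, add a cell $o$ with $o_0=0$ and $o_t=1$ for $t\ge1$, and add $(1-o_{t-1})Uh^*$ to the preactivations.

**Definition 4** (Exchange machine)**.** *An exchange machine has a word length $\ell$, a round length $R$, and $P=CR$ processors numbered from $0$, where $C$ and $R\ge4$ are powers of two. All processors run the same program. Each has a fixed number of the following, with individually prescribed initial contents:*

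- *word registers, holding integers of absolute value below $2^\ell$, with comparison, addition, subtraction, multiplication and division with remainder;*
- *set registers, holding subsets of $\{0,\dots,2^\ell-1\}$, with copying, an emptiness test, insertion of a new element and extraction of the minimum;*
- *stacks of bits.*

*Round $\nu\ge0$ lasts from time $\nu R$ to time $(\nu+1)R$. At its start, each token $x_t$ with $(\nu-1)R<t\le\nu R$ is handed to processor $t\bmod P$. Every processor then executes a bounded number of instructions. The round ends with an exchange, in which each processor $j$ supplies words $a_j,v_j,\theta_j$ and receives $\sum_{j':\,a_{j'}\le\theta_j}v_{j'}$.*

**Lemma 5.** *For every program there is a constant $c$ such that, if $R\ge c\ell$, a ReLU RNN with $O(CP)$ cells simulates the machine. The word registers resulting from round $\nu$ are signals at time $(\nu+1)R-1$.*

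*Proof.* We first show that one instruction can be computed by a feed-forward ReLU network of bounded width and depth $O(\ell)$.

For an integer $y$, the truth value of $y\ge1$ is $y^+-(y-1)^+$. Branching is multiplication by a bit. Schoolbook multiplication and division take $O(\ell)$ comparisons and conditional additions. A stack $b_1b_2\cdots$ is stored as $\sum_j(2b_j+1)4^{-j}$, and its operations take a bounded number of layers [Siegelmann and Sontag, 1995].

A set $X$ is stored as $\xi=\sum_{s\in X}4^{-s}$. To insert or delete a known $s$, we read its binary digits and form $4^{-s}$ by $\ell$ conditional multiplications with the constants $4^{-2^j}$.

To find $s=\min X$, note that $1\le4^s\xi<4/3$. Start with $\sigma=0$ and $\zeta=\xi$. For $j=\ell-1,\dots,0$, we maintain $\zeta=4^\sigma\xi$ and enter step $j$ with $0\le s-\sigma<2^{j+1}$. The number $\zeta'=4^{2^j}\zeta$ is below $4/3$ if $s-\sigma\ge2^j$, and at least 4 otherwise. Hence $(3-\zeta')^+-(2-\zeta')^+$ is the next binary digit of $s$. If it is 1, replace $(\sigma,\zeta)$ by $(\sigma+2^j,\zeta')$. At the end $\sigma=s$ and $\zeta\ge1$. For the empty set the same procedure ends with $\zeta=0$, so $(1-\zeta)^+$ tests emptiness.

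The instructions of one round are therefore computed by a network of bounded width and depth $O(\ell)$. Inside an RNN, this network is a pipeline of $O(\ell)$ cells that can take a new input at every timestep.

Keep the processors' data in registers and the last $R$ tokens in a delay line, and use a clock of length $3P$. Divide the processors into $4C$ groups of size $R/4$, and give each group one pipeline. After the tokens have been handed out, the members of a group enter their pipeline at consecutive timesteps, and the results are copied back. This takes $R/4+O(\ell)$ timesteps and $O(P+C\ell)$ cells.

For the exchange, each group presents the pairs $(a_j,v_j)$ of its members in two registers, one pair per timestep. Every processor compares the $4C$ current values of $a$ with its own $\theta$ and adds the selected values of $v$ to an accumulator. This takes $R/4+O(1)$ timesteps and $O(CP)$ cells. The total time is $R/2+O(\ell)$, which is less than $R$ for a suitable $c$. □

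### 4.2 Updating Counters in Batches

From now on, $4^{18}\le P\le k$. The program handles tuples of boundedly many integers of magnitude $k^{O(1)}$. We pack such a tuple into one non-negative word, preserving lexicographic order, so $\ell=O(\log k)$ suffices. All constants in the running times below are independent of $C$.

An *array of height $r$* is an $r\times P$ matrix of such tuples, where $r\le k$ is a power of two. Processor $j$ stores column $j$ as a set of pairs (row, entry), so it can read the column in order in $O(r)$ rounds.

We use Columnsort in the following form. A *stage* sorts each group of a fixed partition of the positions into ordered groups. If $N=ss'$, where $s$ is even, $s'$ divides $s$ and $s\ge2s'^2$, then $N$ items can be sorted in four stages whose groups have size $s$ or $s/2$ [Leighton, 1985].

**Lemma 6.** *An array of height $r$ can be sorted, in row-major or column-major order, in $O(r)$ rounds.*

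*Proof.* We break ties by position. A column is sorted by inserting its entries into a set register and extracting them.

A row is sorted with three exchanges. In the first, each processor takes its entry as $a$ and $\theta$, with $v=1$, and learns the rank of the entry. It then takes the rank as $a$ and the entry as $v$. Processor $j$ obtains the entry of rank $j+1$ as the difference of the answers for $\theta=j+1$ and $\theta=j$. So all rows, or all columns, can be sorted in $O(r)$ rounds.

Next, consider a permutation of the positions that is fixed in advance for each $r$. Joining the source column of each entry to its target column gives an $r$-regular bipartite multigraph. By Kőnig's theorem, it splits into $r$ perfect matchings. Move each entry within its column to the row numbered by its matching, then within that row to its target column, and then to its target row.

Each of these moves is a sort by predetermined tags. The tags are stored initially in set registers as triples (height, row, tag). Working on a copy, a processor skips fewer than $r$ triples for smaller heights and then reads the $r$ triples it needs. Hence any bounded number of fixed permutations can be applied in $O(r)$ rounds.

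It follows that a stage takes $O(r)$ rounds if its group sizes are powers of two not exceeding $\max(r,P)$. We pack the groups, in decreasing order of size, into the rows or the columns, whichever are longer. We then sort with the group number as the leading tag and move the groups back.

Finally, let $N=rP=2^a$. Columnsort applies with $s=2^{\lceil(2a+1)/3\rceil}\le2N^{2/3}$. Applying it again inside each group gives sixteen stages with group sizes at most $4N^{4/9}\le\sqrt N\le\max(r,P)$. □

A vector $y$ of non-negative integers is represented by its *list*, which consists of the pairs $(i,y_i)$ with $y_i>0$. Unused array positions hold *blanks*, which have type $k+1$ and value 0.

**Lemma 7.** *Suppose an array of height $r$ holds a list with values at most $4k^4$ and a numbered batch of at most $k$ tokens. In $O(r)$ rounds, the machine can compute the list that results from applying the batch to these counters. If that list has $s$ entries, every processor learns $s$ and holds at most $\lceil s/P\rceil$ entries.*

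*Proof.* Write a list entry as $(i,0,y_i)$, and the $p$-th token $x$ as $(i,p,u_i(x))$, where $i$ is its type. Sort in column-major order. Let $\sigma_j$ be the sum of the third components of the first $j$ entries. All $\sigma_j$ are obtained from two passes over the columns and one exchange of column totals.

If type $i$ occupies positions $a,\dots,b$, then by (1) its new value is

$$\max\Big(0,\ \sigma_b+\max_{a\le j\le b}(-\sigma_{j-1})\Big).$$

Form a second array whose $j$-th entry is the type at position $j$ paired with $-\sigma_{j-1}$, and sort it. The inner maximum now stands at position $b$. This position is recognised by comparing its type with the next one, for which each processor fetches the top entry of the next column by two exchanges.

Keep the positive results, blank all other positions, and sort in row-major order. One more exchange counts the entries. □

The counters themselves are unbounded, so their high parts need separate storage. We use the following case of the theorem of Vitányi [1985]. There is a one-tape Turing machine that executes commands $+1$, $-1$ and $0$ on a counter and reports after each whether the counter is zero. It takes a bounded number of steps per command, uses $O(\log n)$ squares for $n$ commands, and its head movements do not depend on the commands.

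We run $k$ copies in lockstep, so that they share their head position. A square of the combined tape is a block of $O(k)$ bits, and the tape and the $k$ control states fit on a bounded number of stacks. One processor can therefore change or test any of $k$ unbounded counters $q_1,\dots,q_k$ in $O(k)$ instructions in the worst case, using $O(k\log n)$ bits.

**Lemma 8.** *There are a program and a constant $C$ such that $\Delta=P/8$ is a multiple of $R$ and the following holds. For every $j\ge0$, after the round that ends at time $(j+1)\Delta$, fixed word registers contain one of two reports:*

- *a flag, in which case more than $2\Delta$ counters are non-zero at time $(j+1)\Delta$;*
- *$2P$ pairs, consisting of blanks and one pair $(i,y_i)$ for each $i$ with $c_i(j\Delta)>0$, where either $y_i=c_i(j\Delta)$ or both numbers exceed $k^4$.*

*Proof.* Let $s(t)$ be the number of non-zero counters at time $t$. It changes by at most 1 per token.

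The program works in epochs. Epoch $e$ has a height $r_e$ and lasts from time $T_e$ to time $T_{e+1}$, with $T_0=0$ and $r_0=2$. For $e\ge1$, let $r_e$ be the least power of two that is at least $\max(2,\,2s(T_{e-1})/P)$.

Epoch 0 produces the empty list. Epoch $e\ge1$ applies Lemma 7 to the list for time $T_{e-1}$ and the tokens in $(T_{e-1},T_e]$, and so produces the list for time $T_e$. Meanwhile, it stores the arriving tokens for the next epoch.

This work, together with the maintenance described below, takes at most $\kappa r_e$ rounds, where $\kappa$ is a power of two independent of $C$. We pad the epoch to exactly this length and choose $C=16\kappa$. Then $\Delta=2\kappa R$ and

$$T_{e+1}-T_e=r_eP/16\le k.$$

*The data fit into the array.* We show by induction that $r_e\le2r_{e+1}$. This is clear if $r_e=2$. Otherwise, the minimality of $r_e$ gives $s(T_{e-1})>r_eP/4$, and the induction hypothesis gives $T_e-T_{e-1}\le r_eP/8$. Hence

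$$s(T_e)>r_eP/8\qquad\text{whenever } r_e>2.\tag{3}$$

So $r_{e+1}>r_e/4$, which proves the claim because both heights are powers of two. At the start of epoch $e$, a processor thus holds at most $\lceil s(T_{e-1})/P\rceil\le r_e/2$ list entries and at most $\lceil r_{e-1}/16\rceil\le r_e/2$ tokens.

*The values fit into words.* Let $H=k^4$. The list stores numbers $y_i$ with $c_i=y_i+Hq_i$, where processor 0 keeps the $q_i$ as described above. It executes one instruction of this task per epoch, and visits the types in cyclic order.

A visit to type $i$ takes place at the end of an epoch, once it is known whether $q_i>0$. The entry for $i$ is located and adjusted in $O(r_e)$ rounds, as follows.

- If $y_i>3H$, subtract $H$ from $y_i$ and increment $q_i$.
- If $y_i<2H$ and $q_i>0$, add $H$ to $y_i$ and decrement $q_i$.

The command on $q_i$ is completed before the next visit. A full cycle of visits takes $O(k^2)$ epochs, hence fewer than $H$ tokens.

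By induction, initially and after every visit to $i$ we have $y_i\le3H$, and also $y_i\ge2H$ if $q_i>0$. Between visits, therefore, $y_i<4H$, and $y_i>H$ if $q_i>0$. Truncation at zero never affects $y_i$ while $q_i>0$, so the identity $c_i=y_i+Hq_i$ is preserved. In particular, either $y_i=c_i$ or both exceed $H$, and the list for time $T_e$ has exactly $s(T_e)$ entries.

*The reports.* Every $T_e$ is a multiple of $\Delta$, so $[j\Delta,(j+1)\Delta]$ lies within one epoch $e$. If $r_e=2$, this interval is the whole epoch. The machine reports the resulting list, which has at most two entries per processor. If $r_e>2$, it reports the flag. By (3), throughout this epoch we have $s(t)>r_eP/16\ge2\Delta$. □

### 4.3 Answering without Delay

*Proof of Theorem 3(1).* Apply Lemma 5 to the program of Lemma 8, with $R=\Theta(\log k)$. This uses $O(\log k)$ cells. We add *alarm* cells and let $f$ be their sum, so that a string is accepted exactly when no alarm is positive. The empty string is accepted.

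One alarm fires whenever $x_t$ is an opening bracket, which is always correct. It remains to treat the timesteps at which $x_t$ is a closing bracket.

Encode tokens by $\phi(\langle_i)=2i$ and $\phi(\rangle_i)=2i+1$. On integers, $\Lambda(y)=(y+1)^+-2y^++(y-1)^+$ is the indicator of $y=0$. Hence

$$u_i(x)=\Lambda(\phi(x)-2i)-\Lambda(\phi(x)-2i-1).$$

A *tally* is a pair of integer signals $(i,y)$, initially blank. By (2), $O(1)$ cells perform the update $y(t)=y(t-1)+u_i(x_t)$ in one timestep. To a tally we attach the two alarms

$$\big((k+1)(y(t-1)-1)\pm(i-i')\big)^+,$$

where $i'$ is the type of $x_t$. Since $|i-i'|\le k$, one of them is positive exactly when $y(t-1)\ge2$, or when $y(t-1)=1$ and $i\ne i'$. For a closing bracket $x_t$, this is equivalent to $y(t)>0$. We use two kinds of tallies.

- *Recent tallies.* Each token $x_p$ starts a tally of its own type $i$, which moves along a delay line of length $3\Delta$. At time $t$, the alarms of these tallies test whether $u_i[p,t]>0$, for $t-3\Delta\le p<t$.
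- *Reported tallies.* At time $(j+1)\Delta$, report $j$ is copied into a bank consisting of $2P$ tallies and a flag. During the next $\Delta$ timesteps, each tally adds both $u_i(x_t)$ and $u_i(x_{t-\Delta})$, the latter from a delay line. Afterwards it adds only $u_i(x_t)$. For $(j+2)\Delta\le t\le(j+3)\Delta$, its value is therefore $y_i+u_i[j\Delta+1,t]$. The alarms of the bank, including one for the flag, are enabled only for $(j+2)\Delta<t\le(j+3)\Delta$. Three banks are used in rotation.

Suppose $(j+2)\Delta<t\le(j+3)\Delta$. If report $j$ is the flag, then some counter is still non-zero at time $t$, and the network correctly rejects.

Otherwise, apply (1) with $t_0=j\Delta$. If $c_i(t_0)>0$, the middle term is positive exactly when the reported tally is, because $k^4>3\Delta$. If $c_i(t_0)=0$, the middle term is one of the suffix sums. A positive suffix sum $u_i[p,t]$ remains positive when $p$ is advanced to the first token $\langle_i$ at or after it, so a recent tally detects it. Conversely, every positive recent tally implies a non-zero counter. Hence an alarm fires exactly when some $c_i(t)$ is positive.

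For $t\le2\Delta$, the enabled banks are blank, and the same argument applies with $t_0=0$. The network therefore accepts $\mathcal S_k$, and we have added $O(P)=O(\log k)$ cells.

For $\mathcal D_k$, add two cells that count all opening and all closing brackets. One further alarm compares these counts, including the current token, and fires if the closing brackets are in excess.

Finally, all weights, words and encoded sets are dyadic rationals of $2^{O(\ell)}=k^{O(1)}$ bits. The stacks have $O(k\log n)$ bits and the last three cells have $O(\log n)$ bits. The pipelines have depth $O(\ell)$, so their intermediate values also obey the stated bound. □

## 5 Lower Bounds on the Number of Cells

Fix a ReLU RNN with $d$ cells and real weights. For $A\subseteq\{1,\dots,k\}$, let $\langle_A$ and $\rangle_A$ be the strings that open and close, respectively, each type in $A$ once, in increasing order.

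### 5.1 Traces and Records

**Definition 9** (Trace, test and record)**.** *The trace of a computation states, for each timestep and cell, whether the preactivation is positive. A test is a pair $(\alpha,y)$ of a vector in $\mathbb R^d$ and a string. Given a collection of tests, the record of $z\in\mathbb R^d$ consists of the trace and the acceptance decision of the computation from state $z+\alpha$ on $y$, for every test $(\alpha,y)$.*

Once the trace is fixed, each ReLU is either the identity or zero. The final state of the computation from $z$ on $y$ is then

$$Lz+\sum_tL_t\,w(y_t),\tag{4}$$

where the matrices $L$ and $L_t$ depend only on the trace.

**Lemma 10.** *For $M\ge1$ tests with strings of length at most $T$, there are at most $\big(M(3d)^{T+1}\big)^d$ records.*

*Proof.* Suppose first that $M\le d$. Given the traces up to some timestep, the next preactivations of all tests are at most $d^2$ affine functions of $z$. By the standard bound for hyperplane arrangements, they have at most $\sum_{j\le d}\binom{d^2}{j}\le(3d)^d$ patterns of positivity. The acceptance decisions count as one more step. So there are at most $(3d)^{d(T+1)}$ records.

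Now let $M>d$. Choose one point for each record. Let $\eta>0$ be smaller than every positive preactivation and every positive final value of $f$ that occurs in the tests at these finitely many points.

For a record $\rho$ and a set $J$ of tests, define a closed polyhedron $Q(J,\rho)$ as follows. Express the preactivations and final values of $f$ in these tests as affine functions of $z$, using the traces in $\rho$. Require each to be at least $\eta$ if $\rho$ declares it positive, and at most 0 otherwise. This polyhedron depends only on $J$ and the restriction of $\rho$ to $J$.

When $J$ contains all tests, the polyhedron is non-empty, and induction on the timestep shows that all its points have record $\rho$. Let $z^*$ be its unique point closest to the origin. Then $z^*$ is a non-negative combination of inward normals of tight constraints. By Carathéodory's theorem for cones, at most $d$ of these constraints suffice. Hence $z^*$ is also the closest point of $Q(J,\rho)$ for some $J$ of size $d$.

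This $J$ and the restriction of $\rho$ to it determine $z^*$, and therefore $\rho$. There are at most $M^d(3d)^{d(T+1)}$ such pairs. □

### 5.2 The Shuffle of semi-Dyck-1 Languages

We first open so many brackets that, for a large family of prefixes, the trace on the next few tokens does not depend on the prefix. The network must then carry these tokens forward, and it has too little time to retrieve them.

*Proof of Theorem 3(2).* Suppose $k>(3d)^{24d^2}$. Let $m=4d$ and $\tau=4dm=16d^2$.

Consider the tests $(0,\rangle_B)$ with $|B|=m$. There are at most $k^m$ of them, and $(3d)^{m+1}\le k^m$. By Lemma 10, they give at most $k^{2dm}=k^{\tau/2}$ records. So there is a family $\mathcal A$ of at least $\binom k\tau k^{-\tau/2}$ sets of size $\tau$ whose states $h(\langle_A)$ share one record. Let $V$ be the union of these sets. Then

$$k^{-\tau/2}\le\binom{|V|}{\tau}\Big/\binom k\tau\le(|V|/k)^\tau,$$

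and so $|V|\ge\sqrt k$.

The trace of $\rangle_B$ from $h(\langle_A)$ does not depend on $A\in\mathcal A$, and it takes at most $2^{dm}$ values. Hence there is a family $\mathcal B$ of $m$-element subsets of $V$ with a common trace and

$$|\mathcal B|\ge\binom{|V|}{m}2^{-dm}\ge\Big(\frac{\sqrt k}{m2^d}\Big)^m.$$

By (4), there are maps $\alpha$ and $\beta$ with $h(\langle_A\,\rangle_B)=\alpha(A)+\beta(B)$ for all $A\in\mathcal A$ and $B\in\mathcal B$.

For each $i\in V$, choose $A_i\in\mathcal A$ containing $i$. Since excess closing brackets are allowed,

$$\langle_{A_i}\ \rangle_B\ \rangle_{A_i\setminus\{i\}}\in\mathcal S_k\iff i\in B.$$

The record of $\beta(B)$ under the tests $(\alpha(A_i),\ \rangle_{A_i\setminus\{i\}})$, for $i\in V$, therefore determines $B\in\mathcal B$. Lemma 10 gives $|\mathcal B|\le k^d(3d)^{d\tau}$.

Comparing the two bounds and taking $m$-th roots, we obtain $\sqrt k\le4d\,2^d\,k^{1/4}(3d)^{4d^2}$. Thus

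$$k\le(4d\,2^d)^4(3d)^{16d^2}\le(3d)^{24d^2},$$

which is a contradiction. □

### 5.3 The Shuffle of Dyck-1 Languages

Without excess closing brackets, we use the equivalence

$$\langle_E\ \langle_B\ \rangle_A\ \langle_A\ \rangle_B\ \rangle_E\in\mathcal D_k\iff A\subseteq E\cup B.\tag{5}$$

Say that a family of $s$-element sets has *rate* $\rho$ if it has at least $k^{\rho s}/s!$ members. Keeping a fraction of at least $k^{-s/10}$ of the members leaves rate $\rho-0.1$.

For $1\le s'\le s$, the $s'$-element subsets of the members again have rate $\rho$. To see this, let $X$ be the set of all orderings of the members, and let $\pi_j$ delete coordinate $j$. The inequality $|X|^{s-1}\le\prod_j|\pi_jX|$ of Loomis and Whitney [1949] gives the case $s'=s-1$, and we iterate.

*Proof of Theorem 3(3).* Let $m_j=(100d)^j$ and suppose $k>(3d)^{m_4+1}$. Then $m_4\le k^{0.01}$, and computations of any given length up to $3m_3$ have at most $k$ traces. By Lemma 10, $M$ tests of length at most $m_4$ give at most $(Mk)^d$ records.

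*Choosing the sets $E$.* Take as tests all strings of length $2m_3+2m_2$, with offset 0. They give at most $k^{4dm_3}=k^{0.04m_4}$ records. Since $\binom{k}{m_4}\ge k^{0.99m_4}$, there is a family $\mathcal E$ of at least $k^{0.95m_4}$ sets of size $m_4$ whose states $h(\langle_E)$ share one record. Fix $E_0\in\mathcal E$.

Call a set $G$ *free* if for each $i\in G$ there is an $E\in\mathcal E$ with $G\setminus E=\{i\}$. Subsets of free sets are free.

For each $E\in\mathcal E$, choose a minimal subset of $E$ that lies in no other member of $\mathcal E$. These subsets are distinct, and by minimality they are free. So for some $s\le m_4$ there are at least $k^{0.9m_4}$ free sets of size $s$. This forces $s\ge0.9m_4\ge m_3$. Hence the free sets of size $m_3$ have rate $0.9$.

*Choosing the sets $B$.* Classify the free sets $B$ of size $m_3$ by the trace of $\langle_B$ from $h(\langle_{E_0})$, and by the record of $h(\langle_{E_0}\langle_B)$ under all strings of length $2m_2$ with offset 0. There are at most $k^{1+3dm_2}\le k^{m_3/10}$ classes. The largest class $\mathcal B$ has rate $0.8$. For every $m_1$-element subset $I$ of a member of $\mathcal B$, fix a member $B_I\supseteq I$.

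*Choosing the sets $A$.* The $m_2$-element subsets $A$ of members of $\mathcal B$ are free and have rate $0.8$. The trace of $\rangle_A\langle_A$ from $h(\langle_{E_0}\langle_B)$ does not depend on $B\in\mathcal B$. Keep the sets $A$ with the most frequent trace. For these, (4) gives

$$h(\langle_{E_0}\,\langle_B\ \rangle_A\,\langle_A)=\alpha(A)+\beta(B).$$

Among them, keep those with the most frequent record of $\alpha(A)$ under the tests $(\beta(B_I),\ \rangle_{B_I})$. There are at most $k^{m_1}$ such tests. The two selections lose a factor of at most $k^{1+(m_1+1)d}\le k^{m_2/10}$, so the remaining family $\mathcal A$ has rate $0.7$. Let $V$ be its union.

*Choosing the sets $I$.* The $m_1$-element subsets $I$ of members of $\mathcal A$ have rate $0.7$. The trace of $\rangle_{B_I}$ from $\alpha(A)+\beta(B_I)$ does not depend on $A\in\mathcal A$. Keeping the most frequent trace leaves a family $\mathcal I$ of rate $0.6$.

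Let $y(I,A)=\langle_{B_I}\ \rangle_A\,\langle_A\ \rangle_{B_I}$. For $I\in\mathcal I$ and $A\in\mathcal A$, all these strings have the same trace from $h(\langle_{E_0})$. By the choice of $\mathcal E$, they also have this trace from $h(\langle_E)$ for every $E\in\mathcal E$. So (4) gives

$$h(\langle_E\,y(I,A))=\alpha'(E,A)+\beta'(I).$$

For each $i\in V$, choose $A_i\in\mathcal A$ containing $i$. As $A_i$ is free, there is an $E_i\in\mathcal E$ with $A_i\setminus E_i=\{i\}$. By (5), the test $(\alpha'(E_i,A_i),\ \rangle_{E_i})$ accepts $\beta'(I)$ exactly when $i\in B_I$.

These tests give at most $k^{2d}$ records. The record of $\beta'(I)$ determines $B_I\cap V$, which contains $I$ and has at most $m_3$ elements. Therefore

$$k^{0.6m_1}\le m_1!\,|\mathcal I|\le m_3^{m_1}\,k^{2d}\le k^{0.03m_1},$$

which is a contradiction. □

## 6 Discussion and Conclusions

We have shown that, in exact arithmetic, the largest $k$ for which $d$ ReLU cells accept the shuffle of $k$ semi-Dyck-1 languages lies between $2^{\Omega(d)}$ and $2^{O(d^2\log d)}$. The CICs describe how one cell counts, but giving each counter such a cell is exponentially far from optimal. For large $k$, the smallest correct networks have far fewer cells than counters.

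The saving depends on two features of the task. First, the network returns one acceptance decision. Suppose instead that it must predict the permitted closing brackets with $k$ linear threshold outputs, as in the experiments of Suzgun et al. [2019]. These outputs must realise all $2^k$ patterns, which requires $d\ge k$.

Second, each token changes one counter. Suppose we add, for each $i$, a token that decrements all counters except the $i$-th. These $k$ tokens distinguish all states $h(\langle_A)$. Lemma 10 then gives $2^k\le(9kd^2)^d$, so $d=\Omega(k/\log k)$.

The construction trades cells for precision and has very large constants. We make no claim that it can be found by training or run in fixed-precision arithmetic. The lower bounds hold for all real weights, so they apply however the weights are obtained. Our bounds do not match: the exponent of $\log k$ in the optimal number of cells lies between $1/2$ and $1$ for $\mathcal S_k$, and between $1/4$ and $1$ for $\mathcal D_k$. Determining it remains open.
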